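# A SHORT PROOF OF NOISELESS RECOVERY BY BLOCK SUBSPACE PURSUIT UNDER THE BLOCK RIP

Claude

*Autonomous unpublished manuscript*

**Abstract–** Block Subspace Pursuit (BSP) is a greedy method for reconstructing signals whose nonzero entries lie in a few fixed blocks. Kamali et al. showed that it recovers every block $K$-sparse signal from noiseless measurements in finitely many iterations, provided that the block restricted isometry constant of order $3K$ is below $0.1672$. In this paper, a short self-contained proof of that theorem is given. The missed blocks of the signal are replaced by blocks that the algorithm has just selected, and the next iterate is compared with the resulting vector. Two short estimates then show that the residue contracts. The proof keeps the original stopping rule and needs only the weaker assumption that the constant of order $2K$ is below $\sqrt5-2\approx0.236$.

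**Keywords–** Subspace pursuit, block sparsity, block RIP, exact recovery

## 1. INTRODUCTION

Compressed sensing seeks a sparse vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf D\mathbf x$, where the sampling matrix $\mathbf D\in\mathbb R^{L\times N}$ usually has fewer rows than columns. Many recovery guarantees rest on the Restricted Isometry Property (RIP) [1], or on its block version [2] when the nonzero entries come in clusters.

Subspace Pursuit (SP) was introduced by Dai and Milenkovic [3], who proved noiseless recovery when the RIP constant of order $3K$ is below $0.165$. Kamali, Aghabozorgi Sahaf, Doost Hooseini and Tadaion [4] carried the algorithm and its analysis over to block-sparse signals, with the bound $0.1672$. For conventional sparsity, contraction of the coefficient error was proved under the bound $0.325$ in [5] and $0.4859$ in [6]. The strategy of [3], [4] was later adapted to a variant of BSP in [7]. These analyses follow the coefficient error through the stages of an iteration. The stopping rule of BSP, however, tests the residue, so a conversion between the two quantities is also needed.

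Other authors work with the residue directly, and theirs are the ideas closest to ours. Garg and Khandekar [8] bounded the squared residue after a thresholded gradient step, using a constant of order $2K$. Jain, Tewari and Dhillon [9] analyzed two-stage methods such as SP, with a guarantee stated for signals whose nonzero entries are $\pm1$. Jain, Tewari and Kar [10] observed that the pruning stage of such methods cannot increase the objective by much. Their convergence guarantees are stated for algorithms that retain more indices than the signal has.

In this paper, the theorem of [4] is proved by means of one comparison vector. This vector keeps the blocks of $\mathbf x$ that have been located, and transfers the energy of the other blocks to the newly selected positions. It has a small residue, and the next iterate of BSP does almost as well. No result of the cited papers is assumed.

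Section 2 fixes the notation and states two elementary facts. Section 3 recalls the algorithm, and Section 4 contains the proof. Section 5 compares it with earlier proofs, and Section 6 concludes the paper.

## 2. BLOCK SPARSITY AND BLOCK RIP

### a) Block sparsity

Let $N=Md$ and $1\le K\le M$. Each $\mathbf a\in\mathbb R^N$ is divided into $M$ consecutive blocks of length $d$. Its *support* is the set of indices of its nonzero blocks, and it is *block $k$-sparse* if this set has at most $k$ elements. For $I\subseteq\{1,\dots,M\}$, the vector $\mathbf a_I\in\mathbb R^N$ equals $\mathbf a$ on the blocks in $I$ and is zero elsewhere. All norms are Euclidean, blocks are ranked by their norms, and ties may be broken arbitrarily. The transpose of $\mathbf D$ is written $\mathbf D^H$.

### b) Block RIP

**Definition 1. (Block RIP constant)** [2] The constant $\delta_{kd}$ is the smallest $\delta\ge0$ such that every block $k$-sparse $\mathbf a$ satisfies

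$$(1-\delta)\|\mathbf a\|^2\le\|\mathbf D\mathbf a\|^2\le(1+\delta)\|\mathbf a\|^2. \tag{1}$$

Following [4], the constants for $k=2K$ and $k=3K$ are written $\delta_{2dK}$ and $\delta_{3dK}$. Clearly $\delta_{2dK}\le\delta_{3dK}$. From now on we assume $\delta_{2dK}<1$ and put

$$\kappa=\frac{1+\delta_{2dK}}{1-\delta_{2dK}}\ge1 .$$

**Lemma 1. (Comparison of norms)** If $\mathbf a$ and $\mathbf b$ are block $2K$-sparse and $\|\mathbf a\|\le\|\mathbf b\|$, then $\|\mathbf D\mathbf a\|^2\le\kappa\|\mathbf D\mathbf b\|^2$.

**Proof:** See Appendix A.

**Definition 2. (Least-squares fit)** For $|I|\le2K$, $\operatorname{fit}(I)$ is the vector $\mathbf p$ supported in $I$ that minimizes $\|\mathbf y-\mathbf D\mathbf p\|$. It is unique, since by (1) the columns of $\mathbf D$ in the blocks of $I$ are linearly independent.

**Lemma 2. (Orthogonality)** Let $\mathbf p=\operatorname{fit}(I)$. Then $\mathbf D^H(\mathbf y-\mathbf D\mathbf p)$ vanishes on $I$, and every $\mathbf a$ supported in $I$ satisfies

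$$\|\mathbf y-\mathbf D\mathbf a\|^2=\|\mathbf y-\mathbf D\mathbf p\|^2+\|\mathbf D(\mathbf p-\mathbf a)\|^2. \tag{2}$$

**Proof:** See Appendix B.

## 3. THE BSP ALGORITHM

Each iteration of BSP adds $K$ candidate blocks to the current support estimate and then prunes the union back to $K$ blocks. Algorithm 1 is the method of [4, Algorithm 2] in our notation.

**Algorithm 1. BSP Algorithm**

**Input:** $\mathbf D$, $\mathbf y$, $K$, $d$.

**Initialize:** Let $T^0$ index the $K$ largest blocks of $\mathbf D^H\mathbf y$, and let $\mathbf y_r^0=\mathbf y-\mathbf D\operatorname{fit}(T^0)$.

**Iteration** $l=1,2,\dots$**:**

1) Let $J$ index the $K$ largest blocks of $\mathbf g=\mathbf D^H\mathbf y_r^{l-1}$.
2) $\tilde T^l=T^{l-1}\cup J$.
3) $\mathbf v=\operatorname{fit}(\tilde T^l)$.
4) Let $T^l\subseteq\tilde T^l$ index the $K$ largest blocks of $\mathbf v$.
5) $\mathbf y_r^l=\mathbf y-\mathbf D\operatorname{fit}(T^l)$.
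6) If $\|\mathbf y_r^l\|\ge\|\mathbf y_r^{l-1}\|$, stop.

**Output:** $\hat{\mathbf x}=\operatorname{fit}(T^{l-1})$.

## 4. ANALYSIS OF BSP USING BLOCK RIP

The main result, which contains [4, Theorem 1], is the following.

**Theorem 1.** Let $\mathbf x$ be block $K$-sparse and let $\mathbf y=\mathbf D\mathbf x$. If

$$\delta_{2dK}<\sqrt5-2, \tag{3}$$

and in particular if $\delta_{3dK}<0.1672$, then BSP stops after finitely many iterations and returns $\hat{\mathbf x}=\mathbf x$.

It follows from two estimates, one for the selection stage and one for the pruning stage. In both, $\mathbf x$ is block $K$-sparse with support $T$, $\mathbf y=\mathbf D\mathbf x$ and $\delta_{2dK}<1$. We fix an iteration $l$ and write

$$S=T^{l-1},\qquad \mathbf u=\operatorname{fit}(S),\qquad \mathbf r=\mathbf y_r^{l-1}=\mathbf D(\mathbf x-\mathbf u).$$

**Theorem 2.** There is a block $K$-sparse vector $\mathbf z$, supported in $\tilde T^l$, such that

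$$\|\mathbf y-\mathbf D\mathbf z\|^2\le(\kappa-1)\|\mathbf r\|^2 .$$

**Proof:** Let $I=T\setminus S$ be the set of missed blocks, so that $\mathbf x=\mathbf x_S+\mathbf x_I$. Let $J'\subseteq J$ index the $|I|$ largest blocks of $\mathbf g=\mathbf D^H\mathbf r$, so that $\|\mathbf g_{J'}\|\ge\|\mathbf g_I\|$. Let $\mathbf h$ be $\mathbf g_{J'}$ rescaled to have norm $\|\mathbf x_I\|$, with $\mathbf h=\mathbf 0$ if $\mathbf g_{J'}=\mathbf 0$. Define

$$\mathbf z=\mathbf x_S+\mathbf h .$$

This vector is supported in $\tilde T^l$ and has at most $|T\cap S|+|I|\le K$ nonzero blocks.

By Lemma 2, $\mathbf g$ vanishes on $S$, and hence so does $\mathbf h$. Thus $\mathbf z-\mathbf u$ and $\mathbf x-\mathbf u$ agree on $S$, while outside $S$ they equal $\mathbf h$ and $\mathbf x_I$, respectively. It follows that $\|\mathbf z-\mathbf u\|\le\|\mathbf x-\mathbf u\|$ and, by the Cauchy–Schwarz inequality,

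$$\langle\mathbf g,\mathbf z-\mathbf u\rangle=\|\mathbf g_{J'}\|\,\|\mathbf x_I\|\ge\langle\mathbf g,\mathbf x_I\rangle=\langle\mathbf g,\mathbf x-\mathbf u\rangle=\|\mathbf r\|^2 .$$

Both differences are block $2K$-sparse, so Lemma 1 gives $\|\mathbf D(\mathbf z-\mathbf u)\|^2\le\kappa\|\mathbf r\|^2$. Therefore,

$$\|\mathbf y-\mathbf D\mathbf z\|^2=\|\mathbf r\|^2-2\langle\mathbf g,\mathbf z-\mathbf u\rangle+\|\mathbf D(\mathbf z-\mathbf u)\|^2\le(\kappa-1)\|\mathbf r\|^2. \qquad\blacksquare$$

**Theorem 3.** Every block $K$-sparse vector $\mathbf z$ supported in $\tilde T^l$ satisfies

$$\|\mathbf y_r^l\|^2\le\kappa\|\mathbf y-\mathbf D\mathbf z\|^2 .$$

**Proof:** Let $\mathbf w=\mathbf v_{T^l}$. Since $\mathbf w$ keeps the $K$ largest blocks of $\mathbf v$, we have $\|\mathbf v-\mathbf w\|\le\|\mathbf v-\mathbf z\|$. Both differences are supported in $\tilde T^l$, which has at most $2K$ elements. The definition of $\operatorname{fit}(T^l)$, Lemma 1 and two uses of (2) now give

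$$
\begin{aligned}
\|\mathbf y_r^l\|^2\le\|\mathbf y-\mathbf D\mathbf w\|^2
&=\|\mathbf y-\mathbf D\mathbf v\|^2+\|\mathbf D(\mathbf v-\mathbf w)\|^2\\
&\le\kappa\left(\|\mathbf y-\mathbf D\mathbf v\|^2+\|\mathbf D(\mathbf v-\mathbf z)\|^2\right)
=\kappa\|\mathbf y-\mathbf D\mathbf z\|^2. \qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 1:** Put $\delta=\delta_{2dK}$. By Theorems 2 and 3, every iteration satisfies

$$\|\mathbf y_r^l\|^2\le\rho\,\|\mathbf y_r^{l-1}\|^2,\qquad \rho=\kappa(\kappa-1)=\frac{2\delta(1+\delta)}{(1-\delta)^2}. \tag{4}$$

Here $\rho<1$ is equivalent to $\delta^2+4\delta<1$, which is (3).

As long as the algorithm continues, the residue norm strictly decreases, so no set $T^l$ is repeated. There are finitely many such sets, so the algorithm stops at some iteration $l$. The test in step 6, together with (4), then forces $\mathbf y_r^{l-1}=\mathbf 0$, that is, $\mathbf D(\mathbf x-\hat{\mathbf x})=\mathbf 0$. Since $\mathbf x-\hat{\mathbf x}$ is block $2K$-sparse, (1) gives $\hat{\mathbf x}=\mathbf x$. $\blacksquare$

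## 5. COMPARISON WITH EARLIER PROOFS

**A)** The proof in [4], like its model in [3], rests on near-orthogonality of disjoint sets of columns, bounds on inverse Gram matrices and estimates for projections between subspaces. It bounds the missed part of $\mathbf x$ after selection and after pruning, and then converts these bounds into a bound on the residue. The constant $0.1672$ comes from a numerical search. The shorter analysis in [6] still needs near-orthogonality, an identification lemma and a least-squares lemma with three estimates, and it does not address the stopping rule of step 6.

The present proof needs none of these estimates. It follows one quantity, the residue, which is the quantity that the algorithm tests. The block RIP enters the contraction only through two uses of Lemma 1, and the threshold is the root of a quadratic.

**B)** The two stages have precedents. Theorem 3 is a block, least-squares form of the observation on pruning in [10, Section 5.1]. The factor $\kappa-1=2\delta/(1-\delta)$ in Theorem 2 is the one obtained in [8] for a thresholded gradient step. What is added here is the explicit vector $\mathbf z$, which attains this factor inside $\tilde T^l$ and so joins the two stages with exactly $K$ retained blocks. Because $\mathbf v$ is compared with $\mathbf z$ rather than with $\mathbf x$, no set of $3K$ blocks ever occurs.

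**C)** The range stated in [4] is covered with room to spare. When all the block RIP constants equal $0.1672$, the factor bounding the ratio of successive residue norms in [4, Eq. (27)] is about $1.001$, whereas (4) gives $\sqrt\rho<0.76$. We do not claim to improve on the larger order-$3K$ constants of [5], [6], and noisy measurements are not treated here.

## 6. CONCLUSION

In this paper, the recovery theorem for BSP was derived from two short estimates. The enlarged support contains a block $K$-sparse vector whose squared residue is at most $\kappa-1$ times the current one, and pruning loses at most a factor $\kappa$ against that vector. Consequently, BSP recovers every block $K$-sparse signal from noiseless measurements in finitely many iterations whenever $\delta_{2dK}<\sqrt5-2$. This includes the condition $\delta_{3dK}<0.1672$.

## APPENDIX A. PROOF OF LEMMA 1

By (1), $\|\mathbf D\mathbf a\|^2\le(1+\delta_{2dK})\|\mathbf a\|^2\le(1+\delta_{2dK})\|\mathbf b\|^2\le\kappa\|\mathbf D\mathbf b\|^2$.

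## APPENDIX B. PROOF OF LEMMA 2

The vector $\mathbf D\mathbf p$ is the orthogonal projection of $\mathbf y$ onto the span of the columns of $\mathbf D$ in the blocks of $I$. Hence $\mathbf y-\mathbf D\mathbf p$ is orthogonal to each of these columns, which is the first claim. It is therefore orthogonal to $\mathbf D(\mathbf p-\mathbf a)$, and (2) is the Pythagorean theorem.
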